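\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fh}{\widehat F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Trade-off between Width and Training Time\\ for Tanh Networks on Linearly Separable Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many neurons gradient descent needs to fit linearly separable data with a two-layer $\tanh$ network and the logistic loss. For margin $\gamma$ and zero initialization, Taheri and Thrampoulidis showed that width $O(\log^4(1/\eps)/\gamma^4)$ gives training loss $\eps$ as fast as linear logistic regression. We prove that the width needed for this rate is $\Theta(\log^2(1/\eps)/\gamma^2)$, and that the width needed to reach loss $\eps$ at all is $\Theta(\gamma^{-2}+\log^2(1/\eps))$. Between the two we find the exact exponent. At width $m=1/(\kappa\gamma)^2$ with $\kappa<1$, and for $1\ll\log(1/\eps)\ll\sqrt m$, the worst-case number of unit steps is $\gamma^{-2}\eps^{-\rho(\kappa)+o(1)}$, where
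\[
\rho(\kappa)=1+2\kappa\exp\Big(\frac{\kappa\arccos(-\kappa)}{\sqrt{1-\kappa^2}}\Big).
\]
The threshold $m=1/\gamma^2$ is sharp. Just below it, gradient descent can fail forever on two distinct points in the plane. Just above it, early stopping gives test loss $\tilde O(1/(\gamma^2n))$ from $n$ samples. The lower bounds on the exponent and on the threshold also hold for Gaussian and other bounded initializations. The proofs confine the iterates below a logarithmic spiral and construct three-dimensional data that drive them along it.
\end{abstract}

\section{Introduction}

For classification with the logistic loss, gradient descent (GD) can train networks whose width is only polylogarithmic in the sample size \cite{JT20,CCZG21}. Taheri and Thrampoulidis \cite{TT} gave a general result of this kind for smooth activations. If weights with training loss $\eps$ exist at distance $g(\eps)$ from the initialization, then width of order $g(\eps)^4$ gives the optimization and generalization bounds of a convex problem. Their first example \cite[Remark 1]{TT} is a $\tanh$ network, started at zero, on data that are linearly separable with margin $\gamma$. There $g(\eps)=2\log(1/\eps)/\gamma$, so their width is of order $\log^4(1/\eps)/\gamma^4$. Yet a single neuron classifies such data perfectly. The example therefore isolates a basic question: how much width does the \emph{optimization} require, and what happens with less?

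We answer this question with matching upper and lower bounds. The answer is governed by $\kappa=1/(\gamma\sqrt m)$, where $m$ is the width. For $\kappa>1$, GD can keep a constant training and test loss forever. For $\kappa<1$, it reaches loss $\eps$ in $\gamma^{-2}\eps^{-\rho(\kappa)+o(1)}$ steps, and this exponent is attained. The exponent falls from $+\infty$ at $\kappa=1$ to the convex value $1$ at $\kappa=0$. The convex rate itself, up to a constant factor, holds exactly when $m\gtrsim g(\eps)^2$. Thus in this example the fourth power in \cite{TT} can be replaced by a square, and by nothing smaller. The statistical rate survives further, down to $m\asymp\gamma^{-2}+\log^2n$.

Earlier analyses keep every neuron close to its initialization, or keep the objective close to convex. Neither is possible here. While GD fits the frequent examples, it can push a rare example deep into the flat part of the activation, on the wrong side. The training time is decided by how deep, and we compute the worst depth exactly.

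\subsection*{Notation}
Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\tilde O(\cdot)$ hides logarithmic factors. We write $\Delta$ for the change of a quantity over one GD step.

\section{Problem Setup}

We use the model of \cite{TT} with $\sigma=\tanh$ and $f(u)=\log(1+e^{-u})$:
\[
\Phi(w,x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\sigma(\ip{w_j}{x}),\qquad \Fh(w)=\frac1n\sum_{i=1}^n f\big(y_i\Phi(w,x_i)\big).
\]
The signs $a_j\in\{\pm1\}$ are fixed. When the sample is drawn i.i.d.\ from a distribution, $F$ denotes the test loss. GD is $w_{t+1}=w_t-\eta\nabla\Fh(w_t)$ with a step-size $\eta\in(0,1]$. Since $\|\nabla^2\Fh\|\le 1/4+1/\sqrt m<2$, the training loss never increases.

\begin{ass}[Linear separability]\label{a:data}
There is a unit vector $v^\star$ such that every example has $\|x\|\le1$, $y\in\{\pm1\}$ and $y\ip{v^\star}{x}\ge\gamma>0$.
\end{ass}

\begin{ass}[Bounded initialization]\label{a:init}
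Every neuron satisfies $\|w_{0,j}\|\le K$.
\end{ass}

Assumption \ref{a:data} is in force throughout. Assumption \ref{a:init} is used for lower bounds, whose data lie in $\R^2$ or $\R^3$. In these dimensions, standard Gaussian initialization satisfies it with $K=O(\sqrt{\log m})$ with high probability. For a target loss $\eps\in(0,1/2)$ we set
\[
s=\sqrt m,\qquad \kappa=\frac1{\gamma\sqrt m},\qquad \lambda=\log(1/\eps)+4,\qquad T_\eps=\inf\{t:\Fh(w_t)\le\eps\}.
\]
Because $\sigma$ is odd, only the vectors $z_i=y_ix_i$ matter, and we describe data sets by these vectors. Examples may be repeated. Since $|\Phi|\le s$, loss $\eps$ is attainable only if $s\ge\log(1/(2\eps))$.

\section{Main Results}

\subsection{Key properties}

If $w_0=0$, then by induction $w_{t,j}=a_j\theta_t/s$ for a single vector $\theta_t$, and $\|w_t\|=\|\theta_t\|$. With $\psi(u)=f(s\sigma(u/s))$ and $h=-\psi'\in(0,1)$,
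\begin{equation}\label{e:theta}
\Fh(w_t)=\frac1n\sum_i\psi(\ip{\theta_t}{z_i}),\qquad \theta_{t+1}=\theta_t+\frac\eta n\sum_ih(\ip{\theta_t}{z_i})\,z_i .
\end{equation}
The function $\psi$ is not convex, but it satisfies the tangent inequality up to a discount factor.

\begin{lemma}[Discounted convexity]\label{l:key}
For $B,U\ge0$ and $u\ge-sB$, we have $h(u)(u-U)\le\psi(U)-\sigma'(B)\,\psi(u)$.
\end{lemma}

The second ingredient is the curve from which $\rho$ arises.

\begin{lemma}[The spiral]\label{l:spiral}
Let $c\in(0,1)$ and $\bar X=c(1+e^{\pi c/\sqrt{1-c^2}})$. There is a continuous function $\varphi_c$ on $[0,\bar X]$ that vanishes at both endpoints, is smooth, positive and strictly concave between them, and satisfies
\[
\tfrac12(\varphi_c^2)'(X)=c\big(1+2\varphi_c(X)\big)-X\quad\text{on }[0,\bar X],\qquad 1+2\max\varphi_c=\rho(c).
\]
\end{lemma}

The function $\rho$ is continuous and increasing. It satisfies $\rho(c)=1+2c+O(c^2)$ as $c\to0$, and $\log\rho(c)\sim\pi/\sqrt{1-c^2}$ as $c\to1$.

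\subsection{Training loss}

Our first result is a non-asymptotic guarantee for every data set.

\begin{theorem}[Training time -- Upper bound]\label{t:upper}
Let $w_0=0$. Fix $c<1$ with $\kappa<c\le2\kappa$, and suppose $\rho(c)\lambda\le\sqrt{m(1-\kappa/c)}$. Set $C_c=8\rho(c)(1+e^{\pi c/\sqrt{1-c^2}})$. Then
\[
T_\eps\le\frac{C_c\lambda^2}{\eta\gamma^2\eps}\,e^{(\rho(c)-1)\lambda},\qquad \max_{t\le T_\eps}\|w_t\|^2\le\frac{C_c\lambda^2}{\gamma^2}.
\]
\end{theorem}

The next theorem shows that the exponent cannot be improved, even by changing the initialization. It concerns any sequence of parameters $(m,\gamma,\eps,\eta,K)$ with
\begin{equation}\label{e:regime}
\kappa\to\kappa_*\in(0,1),\qquad \lambda\to\infty,\qquad \lambda=o(\sqrt m),\qquad K=o(\lambda).
\end{equation}

\begin{theorem}[Training time -- Lower bound]\label{t:lower}
Fix $\delta>0$. Far enough along any sequence satisfying \eqref{e:regime}, there is a data set in $\R^3$ such that every initialization satisfying Assumption \ref{a:init} has
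\[
T_\eps\ge\frac1{\eta\gamma^2}\,\eps^{-\rho(\kappa_*)+\delta}.
\]
\end{theorem}

The data do not depend on the initialization. The theorem thus covers standard Gaussian initialization whenever $\log(1/\eps)\gg\sqrt{\log m}$, for instance at $\eps=1/m$. Letting $c\downarrow\kappa_*$ in Theorem \ref{t:upper} gives our main conclusion.

\begin{corollary}[Exact exponent]\label{c:exact}
Under \eqref{e:regime} and for $w_0=0$, the supremum of $T_\eps$ over all data sets with margin $\gamma$ equals $(\eta\gamma^2)^{-1}\eps^{-\rho(\kappa_*)+o(1)}$.
\end{corollary}

The effect of width on the exponent is large:
\[
\begin{array}{c|ccccc}
m\gamma^2&2&4&16&100&\infty\\\hline
\rho&15.92&4.35&1.80&1.24&1
\end{array}
\]
On the other side of $m\gamma^2=1$, no number of steps is enough.

\begin{theorem}[Failure below the threshold]\label{t:never}
Suppose $\gamma(\sqrt m+4)\le1-\xi$ for some $\xi\in(0,1/2]$. Let $n_0=\lceil48e^{4K}(\sqrt m+4)/\xi\rceil$. The following hold for every initialization satisfying Assumption \ref{a:init}.
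\begin{enumerate}
\item On a fixed data set of $n_0$ examples, taking two distinct values in $\R^2$, one example has $y\Phi(w_t,x)\to-\sqrt m$. Moreover, $\Fh(w_t)\ge\xi e^{-4K}/250$ for all $t$.
\item For a fixed distribution on the same two points and every sample size $n$, with probability at least $1/2$ we have $\liminf_tF(w_t)\ge\xi e^{-4K}/500$.
\end{enumerate}
\end{theorem}

This is purely a failure of optimization, since the same network has weights with loss below $e^{-\sqrt m}$. For bounded $K$, it gives $n$ linearly separable examples on which GD fails at a width of order $n^2$. Together, Theorems \ref{t:upper} and \ref{t:never} show that for $w_0=0$, $\gamma\le1/16$ and $\eps<10^{-3}$, the minimal width that guarantees loss $\eps$ is $\Theta(\gamma^{-2}+\log^2(1/\eps))$. If also $\eps\to0$ and $\log(1/\eps)=o(1/\gamma)$, the minimal width is $(1+o(1))/\gamma^2$.

\subsection{Generalization}

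Above the threshold, a narrow network loses time but keeps the statistical rate.

\begin{theorem}[Test loss at minimal width]\label{t:test}
For every $\zeta>0$ there is a constant $C_\zeta$ with the following property. Let $w_0=0$, $n\ge2$ and $m\ge\max\{(1+\zeta)\gamma^{-2},C_\zeta\lambda^2\}$. Then $T_\eps<\infty$, and with probability at least $1-\delta$ over the sample,
\[
F(w_{T_\eps})\le2\eps+C_\zeta\Big(\frac{\lambda^2\log^3n}{\gamma^2n}+\frac{\sqrt m\log(1/\delta)}n\Big).
\]
\end{theorem}

Taking $\eps=1/n$ gives test loss $\tilde O(1/(\gamma^2n))$ at width $O(\gamma^{-2}+\log^2n)$. Up to logarithms, this is the rate that \cite{TT} obtains at width $\log^4n/\gamma^4$. By Theorem \ref{t:never}, the factor $1+\zeta$ cannot be replaced by $1-\zeta$ when $\gamma$ is small.

\begin{remark}[The tail of the activation]\label{r:arctan}
An exponential tail helps in the loss \cite[Remark 2]{TT}, but it hurts in the activation. For $\sigma=\arctan$ and $w_0=0$, width $m\ge C\log^2(1/(\gamma\eps))$, with $C$ an absolute constant, already gives $T_\eps\le20m/(\eta\gamma^4\eps)$. The dependence of the width on $\gamma$ is exponentially smaller than for $\tanh$. The proof is in Appendix \ref{s:arctan}.
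\end{remark}

\section{On the Width Needed for the Convex Rate}

The training bound of \cite{TT} amounts to $T_\eps=O(\lambda^2/(\eta\gamma^2\eps))$, up to the choice of logarithm. We now find the width at which this bound starts to hold.

\begin{theorem}[Minimal width for the convex rate]\label{t:convex}
Let $w_0=0$, $\gamma\le1/16$, $\eps<10^{-3}$ and $\beta=\lambda/(\gamma\sqrt m)$.
\begin{enumerate}
\item If $\beta\le1/4$, every data set has $T_\eps\le C\lambda^2/(\eta\gamma^2\eps)$, with $C$ an absolute constant.
\item If $\beta\ge48$, some data set in $\R^2$ has $\displaystyle T_\eps\ge\frac{e^{\beta/8}}{240\beta^2}\cdot\frac{\lambda^2}{\eta\gamma^2\eps}$.
\end{enumerate}
\end{theorem}

Since $\beta\asymp g(\eps)/\sqrt m$, the convex rate holds up to a constant if and only if $m\gtrsim g(\eps)^2$. Below that width the slowdown is exponential in $g(\eps)/\sqrt m$.

The square has a simple explanation in the language of \cite{TT}. Their self-bounded weak convexity reads $\nabla^2\Fh\succeq-O(m^{-1/2})\Fh\cdot I$. For $\tanh$, the identity $\sigma''=-2\sigma\sigma'$ gives $\psi''\ge-2\psi/m$. So the constant improves to $2/m$ on the subspace that GD visits from zero.

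\section{Proof Sketches}

Complete proofs are in Appendices \ref{s:upper}--\ref{s:test}.

\subsection{Upper bound}

Let $A$ be the component of $\theta/s$ along $v^\star$, and let $B$ be the norm of its orthogonal component. A misclassified example has pre-activation at least $-B$, so saturation shrinks its gradient by a factor of at most $e^{2B}$. While the loss exceeds $\eps$, the gradient is therefore carried by examples whose output is at most about $\lambda+2B$. The perceptron argument turns this into
\[
A\,dA+B\,dB\le\kappa(\lambda+2B)\,dA .
\]
The case of equality is a planar linear system with eigenvalues $\kappa\pm\sqrt{\kappa^2-1}$. For $\kappa<1$ its orbit is a spiral, which bounds $B$, and the training time is about $\gamma^{-2}e^{\lambda+2\max B}$. For $\kappa>1$ the orbit escapes to infinity.

\subsection{Lower bounds}

To attain the bound, the iterates must follow the spiral while a rare example $z_*$ sits at pre-activation $-B$. Ordinary examples cannot simply be used one after another: the directions needed late have smaller margin, so they would act first. We instead give the steering examples exponentially decreasing frequencies. Each pushes against one frequent example in a third coordinate. The frequent example pushes back, and the net motion follows the next edge of a polygon that approximates the spiral. All these examples are short, so the neurons move in parallel from any bounded initialization.

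\section{Prior Works}

\noindent\textbf{Sufficient width.} Under separability by the neural tangent features, guarantees for GD were proved in \cite{NCS19} for smooth activations and in \cite{JT20,CCZG21} for ReLU, the latter at width $\tilde O(\gamma^{-8})$. The closest work is \cite{TT}, with width $\tilde O(\gamma^{-4})$. Its approach has been extended to deep networks \cite{TTM24}, Kolmogorov--Arnold networks \cite{WZLK26} and sharpness-aware minimization \cite{SL26}. Fast rates for deep ReLU networks appear in \cite{LLGY25}. These results cover more general data than ours, and they give sufficient conditions only. At $w_0=0$ our data are separable by the tangent features with margin $\gamma$, so our lower bounds apply to that setting too.

\noindent\textbf{Necessary width.} Ji and Telgarsky \cite{JT20} show that the tangent features of a ReLU network may need width $\Omega(\gamma^{-1/2})$ to separate the data. Munteanu et al.\ \cite{MOSW22} prove that width $\Omega(\gamma^{-1})$ can be necessary, and that $O(\gamma^{-2}\log n)$ suffices with a coupled initialization. Liu and Yang \cite{LY26} bound the width that random ReLU layers need to separate two sets. These lower bounds concern what the network or its random features can represent. Ours concern the dynamics, on data that one neuron separates. We know of no earlier exact width threshold or width-dependent convergence exponent for GD under a margin condition.

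\noindent\textbf{Linearly separable data.} It is classical that squared-error training of sigmoidal units can fail on separable data \cite{WD87,BRS89}. Sontag and Sussmann \cite{SS91} show that a unit does separate the data when the loss vanishes beyond a threshold. The logistic loss never vanishes, and Theorem \ref{t:never} exploits this. Brutzkus et al.\ \cite{BGMS18} prove convergence of stochastic gradient descent for leaky ReLU networks, and failure for ReLU networks of width logarithmic in the dimension. For linear models, rates and risk bounds are in \cite{JT18,S21,SK23}, and tight bounds for large step-sizes are in \cite{CL26,WWT26}. The map $u\mapsto s\tanh(u/s)$ in \eqref{e:theta} is known in practice as logit soft-capping \cite{G24}, so our results also give the worst-case cost of a cap $s$ in binary logistic regression.

\noindent\textbf{Techniques.} Comparing the growth of the norm with the progress along $v^\star$ is Novikoff's perceptron argument \cite{N62}, used for logistic losses in \cite{JT18,JT20}. Lemma \ref{l:key} is related to weak quasi-convexity \cite{HMR18} and to single-neuron analyses that bound the slope of the activation from below \cite{FCG20}. Theorem \ref{t:test} combines our norm bound with the optimistic rates of \cite{SST10}.

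\section{Conclusions}

For the linearly separable example of \cite{TT}, we found the minimal width for convergence, the minimal width for the convex rate, and the exact exponent in between. Our upper bounds use zero initialization, where the neurons stay tied. Theorem \ref{t:lower} shows that no bounded initialization has a better exponent, but we do not know whether Gaussian initialization attains it. Step-sizes larger than one and the critical window $m\gamma^2\to1$ also remain open.

\appendix

\section{Upper Bound Analysis}\label{s:upper}

The following elementary bounds, valid for $\sigma=\tanh$ and all real $u$, are used throughout the appendices:
\begin{equation}\label{e:elem}
e^{-2|u|}\le\sigma'(u)\le4e^{-2|u|},\qquad \tfrac12e^{-\max\{u,0\}}\le|f'(u)|\le\min\{1,e^{-u}\},\qquad -u\le f(u)\le e^{-u}.
\end{equation}

\subsection{Proof of Lemma \ref{l:key}}

Write $\mu=\sigma'(B)\le1$. We have $h(u)=\sigma'(u/s)\,|f'(s\sigma(u/s))|$. The second factor decreases on $\R$, and the first decreases on $[0,\infty)$. If $u\ge U$, then
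\[
h(u)(u-U)\le\int_U^uh=\psi(U)-\psi(u)\le\psi(U)-\mu\psi(u).
\]
Now let $u<U$. We claim that $h(u)\ge\mu h(u')$ for all $u'\ge u$. For $u\ge0$ this follows from monotonicity. For $u<0$ it follows from $\sigma'(u/s)\ge\mu\ge\mu\sigma'(u'/s)$. Integrating over $u'\in[u,U]$ gives $h(u)(U-u)\ge\mu(\psi(u)-\psi(U))\ge\mu\psi(u)-\psi(U)$. \qed

\subsection{Proof of Lemma \ref{l:spiral}}

Let $\omega=\sqrt{1-c^2}$. The solution of $\dot X=Y$, $\dot Y=c(1+2Y)-X$ that starts at the origin is
\[
Y(\tau)=\frac c\omega e^{c\tau}\sin\omega\tau,\qquad X(\tau)=c+\frac c\omega e^{c\tau}(c\sin\omega\tau-\omega\cos\omega\tau).
\]
On $(0,\pi/\omega)$ we have $Y>0$, so $X$ increases from $0$ to $\bar X$ and the orbit is the graph of a function $\varphi_c$. The differential equation follows from $Y\,dY/dX=\dot Y$ and extends to the endpoints by continuity. The slope $\dot Y/Y=c+\omega\cot\omega\tau$ is strictly decreasing. It vanishes at $\omega\tau=\arccos(-c)$, where $Y=ce^{c\tau}=(\rho(c)-1)/2$. \qed

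\subsection{Proof of Theorem \ref{t:upper}}

Write $\rho=\rho(c)$ and $\varphi=\varphi_c$. For a vector $\theta$, let $A=\ip\theta{v^\star}/s$ and $B=\|\theta/s-Av^\star\|$. Let $G_t=\frac1n\sum_ih(\ip{\theta_t}{z_i})$. By \eqref{e:theta},
\[
\Delta A_t\ge\eta\gamma G_t/s>0,\qquad \|\Delta\theta_t\|\le\eta G_t\le1 .
\]
In particular $A_t\ge0$, and hence $\ip{\theta_t}{z_i}\ge-sB_t$ for all $i$.

\emph{One step.} Suppose $t<T_\eps$ and $\lambda+2B_t\le\rho\lambda$. Put $L_t=\log(2/\eps)+2B_t$ and $U_t=s\,\mathrm{artanh}(L_t/s)$. The width condition gives $L_t^2/m\le1-\kappa/c$. Since $\mathrm{artanh}\,u\le u/(1-u^2)$, we get $U_t\le cL_t/\kappa$. Also $\psi(U_t)=f(L_t)\le\frac\eps2e^{-2B_t}$. Averaging Lemma \ref{l:key} over the sample and using $\Fh(w_t)>\eps$ gives
\[
\ip{\theta_t}{\Delta\theta_t}\le\eta U_tG_t-\tfrac12\eta\eps e^{-2B_t}.
\]
Traverse the segment from $\theta_t$ to $\theta_{t+1}$ linearly in a parameter $\tau\in[0,1]$. On it, $\frac12\frac d{d\tau}\|\theta\|^2\le\ip{\theta_t}{\Delta\theta_t}+\eta G_t$. Divide by $m$ and use $\eta G_t/m\le\kappa\Delta A_t$ to obtain
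\begin{equation}\label{e:step}
\frac12\frac d{d\tau}(A^2+B^2)\le c(L_t+1)\frac{dA}{d\tau}-\frac{\eta\eps}{2m}e^{-2B_t}.
\end{equation}
On the segment $B_t\le B+1$, so $L_t+1<\lambda+2B$.

\emph{Comparison with the spiral.} Suppose the hypotheses of the previous step hold at times $0,\dots,t$. Parametrize the polygonal path from $\theta_0$ to $\theta_{t+1}$ by $A$. By \eqref{e:step}, the one-sided derivatives of $B^2$ satisfy
\[
\tfrac12(B^2)'<c(\lambda+2B)-A .
\]
The function $\lambda\varphi(A/\lambda)$ satisfies the same relation with equality. Hence $Z(A)=\lambda^2\varphi(A/\lambda)^2-B^2$ has positive one-sided derivatives wherever it vanishes. As $Z(0)=0$, it is positive just to the right of $0$. It has no later zero, because its left derivative at the first one would be nonpositive. Since $\varphi(\bar X)=0$, the path does not reach $A=\lambda\bar X$. We conclude that $A_{t+1}\le\lambda\bar X$ and $\lambda+2B_{t+1}\le\rho\lambda$. By induction, both bounds hold at all times up to $T_\eps$.

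\emph{Summation.} For finite $T\le T_\eps$, integrate \eqref{e:step} over the first $T$ steps, using $L_t+1\le\rho\lambda$ and $2B_t\le(\rho-1)\lambda$. Multiplying by $2m$ gives
\[
\|\theta_T\|^2+\eta\eps Te^{-(\rho-1)\lambda}\le2mc\rho\lambda^2\bar X=\frac{mc^2C_c\lambda^2}4\le\frac{C_c\lambda^2}{\gamma^2},
\]
where the last step uses $c\le2\kappa$. Both claims follow. \qed

\subsection{Proof of Theorem \ref{t:convex}, part 1}

Here $\kappa\lambda\le1/4$ and $\lambda\ge4$, so $c=2\kappa\le1/8$ and $\rho(c)-1\le5c/2$. The width condition of Theorem \ref{t:upper} holds because $s\ge4\lambda$. Finally, $(\rho(c)-1)\lambda\le5/4$ and $C_c\le C_{1/8}$. \qed

\subsection{Proof of Remark \ref{r:arctan}}\label{s:arctan}

Equation \eqref{e:theta} and the proof of Lemma \ref{l:key} are unchanged for $\sigma=\arctan$. Let $\mu=\sigma'(2/\gamma)\ge\gamma^2/5$ and $\theta^\circ=2sv^\star/\gamma$. For large $C$, the width condition gives $\psi(s)\le e^{-s\pi/4}\le\mu\eps/2$. Suppose $t<T_\eps$ and $\|\theta_t-\theta^\circ\|\le\|\theta^\circ\|$. Then $\ip{\theta_t}{z_i}\ge-2s/\gamma$ for all $i$, and Lemma \ref{l:key} with $U=s$ yields
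\[
\Delta\|\theta_t-\theta^\circ\|^2\le2\eta\big(sG_t+\psi(s)-\mu\eps-2sG_t\big)+\eta G_t\le-\eta\mu\eps .
\]
So the distance condition persists, and $T_\eps\le\|\theta^\circ\|^2/(\eta\mu\eps)\le20m/(\eta\gamma^4\eps)$. \qed

\section{Lower Bound Analysis}\label{s:lower}

In this appendix $z_i$ ranges over the distinct examples, and $p_i$ is the frequency of $z_i$ in the sample. Any rational frequencies can be realized. Every example has first coordinate $\gamma$, so $v^\star=e_1$. Put $v_j=a_jw_j$, and let $\phi_i=\frac1s\sum_j\sigma(\ip{v_j}{z_i})$ be the signed output on $z_i$. From any initialization,
\begin{equation}\label{e:push}
v_j(t)=v_j(0)+\sum_iS_{ij}(t)z_i,\qquad S_{ij}(t)=\frac{\eta p_i}s\sum_{t'<t}|f'(\phi_i(t'))|\,\sigma'(\ip{v_j(t')}{z_i}).
\end{equation}

\subsection{Proof of Theorem \ref{t:never}}

Increasing $\gamma$ only strengthens Assumption \ref{a:data}, so we may assume $\gamma=(1-\xi)/(s+4)$. Then $\gamma<1/5$ and $s\gamma<1$. Take
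\begin{equation}\label{e:two}
z_0=(\gamma,\gamma),\qquad z_*=(\gamma,-\sqrt{1-\gamma^2}),
\end{equation}
with frequencies $1-p$ and $p$, where $0\le p\le1/n_0\le\xi\gamma e^{-4K}/24$. We have $\ip{z_0}{z_*}=-\gamma\nu$ with $1-2\gamma\le\nu\le1$. Define
\[
u_j=\ip{v_j}{z_0},\quad b_j=-\ip{v_j}{z_*},\quad A_j=\gamma S_{0j},\quad P_j=\Delta S_{0j}\le1,\quad Q_j=\Delta S_{*j}.
\]
Then $\Delta u_j=2\gamma^2P_j-\gamma\nu Q_j$ and $\Delta b_j=\gamma\nu P_j-Q_j$.

We show by induction on time that $Q_j\le\xi\gamma P_j$ for all $j$. Assume this for all earlier steps. In those steps $0\le\Delta u_j\le2\gamma\Delta A_j$. Since $\nu-\xi\ge\gamma(s+2)$, at the current time
\begin{equation}\label{e:ub}
|u_j|\le\sqrt2\gamma K+2\gamma A_j,\qquad b_j\ge\gamma(s+2)A_j-K .
\end{equation}
We also have, for all pairs of neurons $j,l$,
\begin{equation}\label{e:cross}
u_l\le\sqrt2\gamma K+2\gamma A_j+2\gamma^2 .
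\end{equation}
Indeed, this holds initially. If $u_l\le|u_j|$ before a step, it holds afterwards by \eqref{e:ub} and $\Delta u_l\le2\gamma^2$. If $u_l>|u_j|$, then $P_l\le P_j$, so the left side grows by no more than the right side.

From \eqref{e:cross} and $s\gamma<1$ we get $\max\{\phi_0,0\}\le\sqrt2K+2s\gamma A_j+2\gamma$. Combining this with \eqref{e:elem} and \eqref{e:ub},
\[
\frac{Q_j}{P_j}\le2p\cdot4e^{2K-2\gamma(s+2)A_j}\cdot2e^{\sqrt2K+2s\gamma A_j+2\gamma}\cdot e^{2\sqrt2\gamma K+4\gamma A_j}.
\]
The terms in $A_j$ cancel. As $\gamma<1/5$, the right side is at most $24pe^{4K}\le\xi\gamma$. This completes the induction.

If some $A_j$ stayed bounded, the same estimates would bound $P_j$ away from zero, a contradiction. Hence every $b_j\to\infty$, and $\phi_*\to-s$.

For part 1, take $n=n_0$ and $p=1/n_0$. The training loss is nonincreasing, so it is always at least $s/n_0\ge\xi e^{-4K}/250$. For part 2, give $z_*$ probability $1/(2n_0)$. By Markov's inequality, its frequency in the sample is at most $1/n_0$ with probability at least $1/2$. On that event $\liminf_tF(w_t)\ge s/(2n_0)$. \qed

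\subsection{Proof of Theorem \ref{t:convex}, part 2}

If $\kappa>2$, Theorem \ref{t:never} with $\xi=1/4$ and $K=0$ gives $T_\eps=\infty$. So let $\kappa\le2$. Use the points \eqref{e:two}, with the given $\gamma$ and with $ps\in[2\eps,4\eps]$. All the $v_j$ coincide, and we drop the index $j$. Thus $u=2\gamma A-\gamma\nu S_*$ and $b=\nu A-S_*$.

While $S_*\le1$, we have $\phi_0\le2A/\kappa$ and $|u|\le2\gamma A+\gamma$. By \eqref{e:elem} and $4\gamma\le1/\kappa$,
\[
\Delta A\ge\tfrac18\eta\gamma^2\kappa\,e^{-3A/\kappa},\qquad\text{and hence}\qquad e^{3A(t)/\kappa}\ge1+\eta\gamma^2t/3 .
\]
Since $b\ge3A/8-1$, this gives
\begin{equation}\label{e:bdecay}
e^{-2b(t)}\le e^2(1+\eta\gamma^2t/3)^{-\kappa/4}.
\end{equation}
If $S_*\le1$ at all times before $t$, then summing \eqref{e:bdecay} in \eqref{e:push}, with $\kappa/4\le1/2$, shows
\[
S_*(t)\le\frac{8e^2\eta p}{s}\,t\,(\eta\gamma^2t/3)^{-\kappa/4}\le\frac{(\eta\gamma^2t/3)^{1-\kappa/4}}W,\qquad W:=\frac1{710\kappa^2\eps}.
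\]
We have $\lambda\ge48/\kappa\ge24$, so $\log W\ge\lambda-12\ge\lambda/2$ and $W^{\kappa/4}\ge e^{\beta/8}\ge e^6$. By induction, $S_*\le1$ up to time $T=\lfloor3W^{1+\kappa/4}/(\eta\gamma^2)\rfloor$. At that time \eqref{e:bdecay} gives $b\ge2$, so $\Fh(w_T)\ge ps\tanh2>\eps$. Therefore $T_\eps\ge T+1\ge3We^{\beta/8}/(\eta\gamma^2)$, which implies the claim because $\kappa=\beta/\lambda$. \qed

\subsection{Proof of Theorem \ref{t:lower}}

We first replace the rising part of the spiral by a polygon.

\begin{lemma}[Polygon]\label{l:poly}
For $\kappa_*\in(0,1)$ and $\delta>0$, there are $\zeta\in(0,1)$ and points $(X_r,Y_r)$, $0\le r\le N$, with the following properties. The points start at $(X_0,Y_0)=(0,0)$, the $X_r$ increase, and the successive edges have slopes $\alpha_1>\dots>\alpha_N>0$. The numbers $\Lambda_r=1+2Y_{r-1}-\zeta$ satisfy
\[
X_r+\alpha_rY_r\le\kappa_*\Lambda_r\quad(1\le r\le N),\qquad \Lambda_N\ge\rho(\kappa_*)-\delta .
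\]
\end{lemma}

\begin{proof}
Choose $c<\kappa_*$ with $\rho(c)>\rho(\kappa_*)-\delta/4$. Let $X^*$ be the maximizer of $\varphi=\varphi_c$. Choose $X^\circ\in(0,X^*)$ so small that $2\varphi(X^\circ)<\delta/4$ and $c(1+2\varphi(X^\circ))<\kappa_*$. On $[0,X^*-X^\circ]$, the function $\tilde\varphi(X)=\varphi(X+X^\circ)-\varphi(X^\circ)$ is smooth, increasing and strictly concave. By Lemma \ref{l:spiral},
\[
X+\tilde\varphi\tilde\varphi'\le c\big(1+2\varphi(X^\circ)+2\tilde\varphi\big)<\kappa_*(1+2\tilde\varphi).
\]
The interval is compact, so the strict inequality holds with a uniform gap. At its right endpoint, $1+2\tilde\varphi>\rho(\kappa_*)-\delta/2$. Take the points on the graph of $\tilde\varphi$ over a fine partition, and take $\zeta$ small.
\end{proof}

The polygon is now fixed. Constants in $O(\cdot)$ may depend on it, and all $o(\cdot)$ terms are uniform in time, neurons and initializations. By \eqref{e:regime}, $s\gamma=\Theta(1)$ and $\gamma\lambda\to0$. Choose $M\to\infty$ so slowly that
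\[
M^6\gamma\lambda\to0,\qquad M^2(K+1)/\lambda\to0 .
\]

\noindent\textbf{The data.} Put $\Lambda_0=\Lambda_1/2$, so that $0<\Lambda_0<\dots<\Lambda_N$. The examples and their frequencies are
\begin{align*}
z_r&=\gamma\,(1,\,M\alpha_r,\,-M^2),& p_r&\in[\tfrac12,1]\cdot e^{-\Lambda_{r-1}\lambda}\qquad(1\le r\le N),\\
z_*&=(\gamma,\,-\sqrt{1-\gamma^2},\,0),& p_*&\in[2,4]\cdot\eps/s,\\
z_0&=\gamma\,(1,\,0,\,M),& p_0&=1-p_*-\textstyle\sum_{r\ge1}p_r\ge\tfrac12 .
\end{align*}
For $i\in I=\{0,\dots,N\}$ we eventually have $\|z_i\|\le2M^2\gamma\le1$, so Assumption \ref{a:data} holds. Define $t_0=0$ and $t_r=\lfloor e^{\Lambda_r\lambda}/(\eta\gamma^2)\rfloor$ for $r\ge1$. We will show that $\Fh(w_{t_N})>\eps$. This gives $T_\eps\ge e^{\Lambda_N\lambda}/(\eta\gamma^2)$ and proves the theorem.

\medskip\noindent\textbf{Step 1: The neurons move in parallel.} For $i\in I$, let
\[
\bar S_i(t)=\frac{\eta p_i}s\sum_{t'<t}|f'(\phi_i(t'))|,\qquad \bar v=(\bar v_1,\bar v_2,\bar v_3)=\sum_{i\in I}\bar S_iz_i .
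\]
Note that $\bar v_1=\gamma\sum_{i\in I}\bar S_i$. Let $H=3\Lambda_N$. Call a time $t\le t_N$ \emph{regular} if $\bar v_1(t)\le H\lambda$ and $\max_jS_{*j}(t)\le1$. Both quantities are nondecreasing, so every time before a regular time is regular.

At a regular time, \eqref{e:push} gives $\|v_j\|=O(M^2\lambda)$. Hence $|\ip{v_j}{z_i}|=O(\chi)$ for $i\in I$, where $\chi=M^4\gamma\lambda$. It follows that $S_{ij}=(1-O(\chi^2))\bar S_i$, and so
\[
\|v_j-\bar v\|\le K+1+O(M^2\chi^2\lambda).
\]
Using $\sigma(u)=u+O(|u|^3)$, we obtain $|\phi_i-s\ip{\bar v}{z_i}|=O(M^2(K+1)+M^4\chi^2\lambda)$. By the choice of $M$, at every regular time
\begin{equation}\label{e:lin}
\|v_j-\bar v\|=o(\lambda),\qquad \phi_i=s\ip{\bar v}{z_i}+o(\lambda)\quad(i\in I).
\end{equation}

\noindent\textbf{Step 2: A norm bound.} We claim that
\begin{equation}\label{e:norm}
\text{if $t<t_N$ is regular, then }\|\bar v(t+1)\|\le H\lambda .
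\end{equation}
Put $U=\Lambda_N\lambda$. For every real $\phi$ we have $|f'(\phi)|(\phi-U)\le e^{-U}$. Also $\|\Delta\bar v\|^2\le4M^4\gamma^2s^{-1}\sum_i\Delta\bar S_i$. So \eqref{e:lin} gives, at each regular time,
\[
\Delta\|\bar v\|^2=2\sum_{i\in I}\Delta\bar S_i\ip{\bar v}{z_i}+\|\Delta\bar v\|^2\le2\kappa\big(U+o(\lambda)\big)\Delta\bar v_1+\frac{2\eta}me^{-U}.
\]
Summing over at most $t_N$ steps yields $\|\bar v\|^2\le2\kappa(U+o(\lambda))\|\bar v\|+2\kappa^2$ at time $t+1$. Since $\kappa<1$, this proves \eqref{e:norm}. In particular, $\|\bar v\|\le H\lambda$ at every regular time.

\medskip\noindent\textbf{Step 3: Planar coordinates.} For $1\le q\le N$, let $\pi_q=\gamma M\bar S_q/\lambda$, and define
\[
A=\sum_{q=1}^N\pi_q,\qquad B=\sum_{q=1}^N\alpha_q\pi_q .
\]
All of these are nondecreasing in time. From the definition of the examples, $\bar v_2=\lambda B$ and $\bar v_1=(1+1/M)\lambda A+\bar v_3/M$. At regular times, Step 2 therefore gives $A,B=O(1)$ and $\bar v_1=\lambda(A+o(1))$. With \eqref{e:lin}, it also gives
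\begin{equation}\label{e:victim}
\ip{v_j}{z_*}=-\lambda B+o(\lambda).
\end{equation}
The later steering examples act slowly. For $q>r$ and $t\le t_r$,
\begin{equation}\label{e:late}
\pi_q(t)\le\frac{\gamma M\eta\,t_rp_q}{s\lambda}\le\frac{\kappa M}\lambda=o(1).
\end{equation}

\noindent\textbf{Step 4: Following the polygon.} We prove by induction on $r$ that $t_r$ is regular, that $\max_jS_{*j}(t_r)\le re^{-\zeta\lambda/2}$, and that at time $t_r$
\begin{equation}\label{e:ind}
B\ge Y_r-o(1),\qquad B-\alpha_rA\ge Y_r-\alpha_rX_r-o(1).
\end{equation}
For $r=0$ this is trivial, with $\alpha_0:=\alpha_1$. Assume it for $r-1$.

\emph{The example $z_*$ stays saturated.} At every regular time $t\ge t_{r-1}$ we have $B\ge Y_{r-1}-o(1)$. By \eqref{e:elem} and \eqref{e:victim}, the total increase of $S_{*j}$ over the regular times in $[t_{r-1},t_r)$ is at most
\[
\frac{4\eta p_*t_r}s\,e^{-(2Y_{r-1}-o(1))\lambda}\le16\kappa^2\eps\,e^{(\Lambda_r-2Y_{r-1}+o(1))\lambda}=e^{-(\zeta-o(1))\lambda}.
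\]
Together with \eqref{e:norm}, this shows that each regular time in $[t_{r-1},t_r)$ is followed by a regular time. So $t_r$ is regular, and the bound on $S_{*j}(t_r)$ holds.

\emph{The direction of motion.} At time $t_{r-1}$, combine the two inequalities \eqref{e:ind} for $r-1$ with weights $1-\alpha_r/\alpha_{r-1}$ and $\alpha_r/\alpha_{r-1}$. This gives
\begin{equation}\label{e:dir}
B-\alpha_rA\ge Y_{r-1}-\alpha_rX_{r-1}-o(1)=Y_r-\alpha_rX_r-o(1).
\end{equation}
In the sum $B-\alpha_rA=\sum_q(\alpha_q-\alpha_r)\pi_q$, the terms with $q\le r$ are nondecreasing in time. The others are $o(1)$ up to time $t_r$, by \eqref{e:late}. So \eqref{e:dir} still holds at time $t_r$, which is the second inequality in \eqref{e:ind}.

\emph{The distance travelled.} Since $\bar v_1(t_r)\le H\lambda$, some time $t<t_r$ has
\[
\sum_{i\in I}p_i|f'(\phi_i(t))|\le\frac{H\lambda s}{\eta\gamma t_r}=O(\lambda e^{-\Lambda_r\lambda}).
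\]
We have $p_0\ge1/2$, $p_r\ge e^{-\Lambda_{r-1}\lambda}/2$ and $\Lambda_r>\Lambda_{r-1}$. Hence $\phi_0(t)\ge(\Lambda_r-o(1))\lambda$ and $\phi_r(t)\ge0$. The third coordinate cancels in $z_0+z_r/M=\gamma(1+1/M,\alpha_r,0)$. So by \eqref{e:lin}, at time $t$,
\begin{equation}\label{e:dist}
A+\alpha_rB=\frac\kappa\lambda\Big(\phi_0+\frac{\phi_r}M\Big)+o(1)\ge\kappa_*\Lambda_r-o(1)\ge X_r+\alpha_rY_r-o(1).
\end{equation}
By monotonicity, the lower bound on $A+\alpha_rB$ also holds at time $t_r$. Multiply it by $\alpha_r$ and add \eqref{e:dir} to get $(1+\alpha_r^2)B\ge(1+\alpha_r^2)Y_r-o(1)$. This completes the induction.

\medskip\noindent\textbf{Completing the proof.} At time $t_N$, \eqref{e:victim} and \eqref{e:ind} give $\ip{v_j}{z_*}\le-(Y_N-o(1))\lambda$ for every neuron. Since $Y_N>0$ and $\lambda\to\infty$, we have $\phi_*=-(1-o(1))s$. Hence $\Fh(w_{t_N})\ge(1-o(1))p_*s>\eps$. \qed

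\section{Generalization Analysis}\label{s:test}

We use the following consequence of \cite[Theorem 1]{SST10}, obtained from it by the inequality $2\sqrt{uv}\le u+v$. It does not require convexity. Let a loss take values in $[0,b]$ and have an $H$-Lipschitz derivative in the prediction. Let a class of predictors have worst-case Rademacher complexity $\mathcal R_n$. Then with probability at least $1-\delta$, every predictor in the class satisfies
\[
F\le2\Fh+C\Big(H\mathcal R_n^2\log^3n+\frac{b\log(1/\delta)}n\Big),
\]
where $C$ is an absolute constant.

\begin{proof}[Proof of Theorem \ref{t:test}]
Let $\kappa_0=(1+\zeta)^{-1/2}\ge\kappa$, and take $c=\kappa\min\{2,\kappa_0^{-1/2}\}$. Then $c\le\sqrt{\kappa_0}<1$, and $1-\kappa/c$ is positive and depends only on $\zeta$. For $C_\zeta$ large enough, Theorem \ref{t:upper} applies to every sample. It gives $T_\eps<\infty$ and $\|\theta_{T_\eps}\|\le D$, where $D^2=C_c\lambda^2/\gamma^2$ and $C_c\le C_{\sqrt{\kappa_0}}$.

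By \eqref{e:theta}, the network's loss is the loss $\psi$ of the linear predictor $\theta_{T_\eps}$. Linear predictors of norm at most $D$ have $\mathcal R_n\le D/\sqrt n$. Moreover, $0\le\psi\le s+1$ and $|\psi''|\le2$. The displayed bound and $\Fh(w_{T_\eps})\le\eps$ give the claim.
\end{proof}

\end{document}
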